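\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\BH}{\mathfrak{B}(\mathcal{H})}
\newcommand{\II}{\mathbb{I}}
\newcommand{\QL}{\mathcal{Q}_{\mathrm{L}}}
\newcommand{\QJ}{\mathcal{Q}_{\mathrm{qJ}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
{\Large\textbf{L\"uders' rule as an entropic projection:\\[1mm] a short proof by operator monotonicity}}\\[4mm]
{\small Claude. Autonomous unpublished manuscript}
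\end{center}

\begin{abstract}
\noindent Kostecki showed that the weak L\"uders rule for a finite projective measurement selects the unique minimiser of Araki's relative entropy, in its second argument, over the block diagonal normal states of a $W^*$-algebra. We give a short proof of this theorem for all $W^*$-algebras and all normal states, faithful or not. Beyond the standard calculus of densities in noncommutative $L_p$ spaces, it uses only the scalar arithmetic--geometric mean inequality and the L\"owner--Heinz inequality. The same estimate gives the pythagorean identity. This in turn yields quantum Jeffrey's rule on every $W^*$-algebra, as the minimiser over block diagonal states with prescribed positive block weights, provided the initial state gives positive weight to each block.
\end{abstract}

\section{Introduction}

A nonselective measurement of projections $P_1,\ldots,P_n$ changes a state $\psi$ into $\rho=\sum_iP_i\psi P_i$. The main theorem of Kostecki \cite[Section 4]{Kostecki} characterises this change variationally: on any $W^*$-algebra, $\rho$ is the only block diagonal normal state $\phi$ that minimises the Araki distance (relative entropy) $D(\psi\|\phi)$. For matrices the reason is that $\log\phi$ and $\log\rho$ are block diagonal, so each has the same expectation in $\psi$ as in $\rho$. For density operators in infinite dimension this computation may subtract infinite von Neumann entropies, and on a type III algebra those entropies are not defined.

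We work with small powers in place of logarithms, so that every quantity is finite. The theorem then follows from one inequality,
\begin{equation}\label{eq:main}
\tr(\psi^{1-s}\phi^s)\le\Big(1-\frac st\Big)\tr(\psi^{1-s}\rho^s)+\frac st\tr(\rho^{1-t}\phi^t),\qquad 0<s\le t\le\tfrac12,
\end{equation}
valid for block diagonal $\phi$. One subtracts both sides from $1$, divides by $s$, and lets $s\to0$. The inequality itself comes from the arithmetic--geometric mean inequality and the operator monotonicity of fractional powers. Nonfaithful states and infinite distances need no separate treatment.

Section \ref{sec:math} states the background that we use. Section \ref{sec:rules} proves Kostecki's theorem (Theorem \ref{thm:L}), and then the pythagorean identity and quantum Jeffrey's rule. For the last of these the constraint printed in \cite{Kostecki} has to be supplemented by block diagonality (Remark \ref{rem:J}). Section \ref{sec:disc} compares the argument with earlier ones.

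\medskip\noindent\textbf{History of the problem.}
Herbut \cite{Herbut69} obtained the weak L\"uders rule by minimising the Hilbert--Schmidt distance, and later \cite{Herbut03} decomposed Umegaki's distance along orthogonal blocks. The minimisation of Umegaki's distance was carried out by Modi et al.\ \cite{Modi} for rank one projections, and by Hellmann, Kami\'nski and Kostecki \cite{HKK} for arbitrary projections in finite dimension. Kostecki \cite{Kostecki} treated arbitrary $W^*$-algebras by differentiating Connes' cocycles, and derived quantum Jeffrey's rule for $\BH$. The pythagorean identity behind his theorem is also an instance of Petz's chain rule for conditional expectations \cite[Theorem 5.15]{OP}, and of Donald's identity for mixtures \cite{Donald,OP}. Either of these contains the whole difficulty, and we use neither. The shortest proof of the chain rule known to us is the cocycle argument that Rashkov \cite[Section 3.3]{Rashkov} gives for faithful states.

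Our method has its precedents in the theory of R\'enyi divergences. The auxiliary density $(\sum_iP_i\psi^{\alpha}P_i)^{1/\alpha}$ is, up to normalisation, the optimiser known from the quantum Sibson identity \cite{SW} and from coherence theory \cite{Rastegin}. The closest earlier work is that of Schmitt, Jiang, Li and Renes \cite[Section 3]{SJLR}. They show that the marginal of a finite dimensional bipartite state nearly minimises a Petz--R\'enyi divergence, by bounding the $\alpha$-th power of the unnormalised optimiser by that of the marginal and then using H\"older's inequality and operator monotonicity. Lemma \ref{lem:key} rests on the same mechanism. What we add is the second exponent $t$, which retains the remainder needed for uniqueness, and the observation that the resulting estimate proves both halves of the pythagorean identity on every $W^*$-algebra. Reaching Araki's distance through powers of Haagerup densities is a strategy that Hiai \cite[Appendix B]{Hiai} applied to relative hamiltonians.

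\section{Quantum distances and noncommutative $L_p$ spaces}\label{sec:math}

\subsection{Densities over $W^*$-algebras}

Throughout, $\N$ is an arbitrary $W^*$-algebra, and a \emph{state} is a normal positive functional of norm one. Haagerup's spaces $L_p=L_p(\N)$, $1\le p\le\infty$, are Banach $\N$-bimodules with closed positive cones $L_p^+$. They lie in a common $*$-algebra of measurable operators, and $L_\infty=\N$. We use the following standard facts.

\begin{enumerate}
\item[(A)] \emph{Densities and trace} \cite{Haagerup}, \cite[Chapter II]{Terp}. The predual of $\N$ is identified with $L_1$, as an ordered bimodule, by $\phi(\cdot)=\tr(\phi\,\cdot\,)$. We use one symbol for a functional and its density. For $0<r\le1$, the map $a\mapsto a^r$ is a bijection of $L_1^+$ onto $L_{1/r}^+$. If $x\in L_p$, $z\in L_q$ and $1/p+1/q=1$, then $xz\in L_1$ and $\tr(xz)=\tr(zx)$. This number is nonnegative when $x,z\ge0$.

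\item[(B)] \emph{The L\"owner--Heinz inequality} \cite{Heinz}; see \cite[Lemma 4.9]{OT} for measurable operators. If $0\le x\le z$ and $0<r\le1$, then $x^r\le z^r$.

\item[(C)] \emph{The relative modular operator} \cite[Appendix A]{Hiai}. The Hilbert space $L_2$ carries the standard representation of $\N$, in which $a\in L_1^+$ is represented by $a^{1/2}$. For any $a,b\in L_1^+$ and $0<s<1$, the relative modular operator satisfies $\|\Delta_{b,a}^{s/2}a^{1/2}\|_2^2=\tr(a^{1-s}b^s)$.
\end{enumerate}

Let $\mu_{a,b}$ be the spectral measure of $\Delta_{b,a}$ in the vector $a^{1/2}$. It is a measure on $[0,\infty)$, and (C) gives
\begin{equation}\label{eq:moments}
\int d\mu_{a,b}=\tr a,\qquad\int u^s\,d\mu_{a,b}(u)=\tr(a^{1-s}b^s)\quad(0<s<1).
\end{equation}

For $\N=\BH$ the $L_p$ are the Schatten classes and $\tr$ is the usual trace. In that case \eqref{eq:moments} can be read off from $\mu_{a,b}=\sum_{j:a_j>0}\sum_ka_j|\langle e_j,f_k\rangle|^2\delta_{b_k/a_j}$, where $(e_j)$, $(f_k)$ are orthonormal eigenbases of $a$, $b$, with eigenvalues $a_j$, $b_k$.

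\subsection{Quantum distances}

The \emph{Araki distance} \cite{Araki} of states $\psi,\phi$ is
\begin{equation}\label{eq:araki}
D(\psi\|\phi):=\int(-\log u)\,d\mu_{\psi,\phi}(u),\qquad-\log0:=+\infty.
\end{equation}
Since $\mu_{\psi,\phi}(\{0\})=\psi(\II-\supp\phi)$, this includes the usual convention that $D(\psi\|\phi)=+\infty$ unless $\supp\psi\le\supp\phi$. For $\N=\BH$ it is Umegaki's distance. In the notation of \cite{Kostecki}, $D(\psi\|\phi)=D_1(\psi,\phi)=D_0(\phi,\psi)$.\footnote{This is the meaning of $D_0$ in the proofs of \cite[Section 4]{Kostecki}. The definition displayed in Section 3 of that paper has the support condition reversed.} We approximate it by the finite, Tsallis type quantities
\begin{equation}
T_s(\psi\|\phi):=\frac{1-\tr(\psi^{1-s}\phi^s)}{s},\qquad0<s\le\tfrac12.
\end{equation}
The properties that we need are well known, and all come from one scalar inequality.

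\begin{lemma}\label{lem:scalar}
If $a,b\in L_1^+$ and $0<s\le t\le\frac12$, then
\begin{equation}\label{eq:amgm}
\tr(a^{1-s}b^s)\le\Big(1-\frac st\Big)\tr a+\frac st\tr(a^{1-t}b^t).
\end{equation}
If $\psi,\phi$ are states, then $T_s(\psi\|\phi)$ is nonnegative and increases to $D(\psi\|\phi)\in[0,\infty]$ as $s\downarrow0$. Moreover, $D(\psi\|\phi)=0$ if and only if $\psi=\phi$.
\end{lemma}

\begin{proof}
The weighted arithmetic--geometric mean inequality gives $u^s\le1-\frac st+\frac st u^t$ for $u\ge0$. Integrating against $\mu_{a,b}$ proves \eqref{eq:amgm}. The same scalar inequality says that $(1-u^s)/s$ increases as $s\downarrow0$. Its limit is $-\log u$, also at $u=0$, and it is integrable for $s=\frac12$. Hence $T_s\uparrow D$ by monotone convergence. The remaining claims follow from $T_{1/2}(\psi\|\phi)=\|\psi^{1/2}-\phi^{1/2}\|_2^2$ and $T_s(\psi\|\psi)=0$.
\end{proof}

\section{L\"uders' and quantum Jeffrey's rules from operator monotonicity}\label{sec:rules}

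\begin{definition}\label{def:L}
Fix mutually orthogonal projections $P_1,\ldots,P_n\in\N$ with sum $\II$, and put $E(x):=\sum_iP_ixP_i$ for $x\in L_p$. The \emph{weak L\"uders rule} sends a state $\psi$ to the state $E(\psi)=\sum_i\psi(P_i\,\cdot\,P_i)$. The set of \emph{block diagonal} states is
\begin{equation}
\QL:=\{\phi\text{ a state on }\N\mid\phi([P_i,z])=0\ \text{ for all }z\in\N\text{ and all }i\}.
\end{equation}
\end{definition}

By (A), a state lies in $\QL$ exactly when its density commutes with each $P_i$. In particular $E(\psi)\in\QL$. If $\phi\in\QL$, then $\phi^s$ also commutes with each $P_i$, so cyclicity of the trace gives
\begin{equation}\label{eq:block}
\tr\big(E(\psi^{1-s})\,\phi^s\big)=\tr\big(\psi^{1-s}E(\phi^s)\big)=\tr(\psi^{1-s}\phi^s).
\end{equation}

The first lemma is a case of Hansen's inequality \cite{Hansen}. We recall how it follows from (B).

\begin{lemma}\label{lem:hansen}
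If $\psi\in L_1^+$ and $0<r<1$, then $0\le E(\psi^r)\le E(\psi)^r$.
\end{lemma}

\begin{proof}
Let $P=P_i$, $P'=\II-P$, $\eps>0$ and $w=\eps^{1/2}P-\eps^{-1/2}P'$. Then
\[
\psi\le\psi+w\psi w=(1+\eps)P\psi P+(1+\eps^{-1})P'\psi P'.
\]
Powers of a block diagonal operator are taken block by block. Applying (B) and compressing by $P$ therefore gives $P\psi^rP\le(1+\eps)^r(P\psi P)^r$. Let $\eps\to0$ and sum over $i$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $\rho,\phi\in L_1^+$ and $0<s\le t\le\frac12$. If $x\in L_{1/(1-s)}$ and $0\le x\le\rho^{1-s}$, then
\begin{equation}\label{eq:key}
\tr(x\phi^s)\le\Big(1-\frac st\Big)\tr(x\rho^s)+\frac st\tr(\rho^{1-t}\phi^t).
\end{equation}
\end{lemma}

\begin{proof}
Write $x=a^{1-s}$ with $a\in L_1^+$. The exponents $\frac s{1-s}$ and $\frac{1-t}{1-s}$ lie in $(0,1]$, so (B) gives $a^s\le\rho^s$ and $a^{1-t}\le\rho^{1-t}$. Hence
\[
\tr a=\tr(xa^s)\le\tr(x\rho^s),\qquad\tr(a^{1-t}\phi^t)\le\tr(\rho^{1-t}\phi^t).
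\]
Insert both bounds into \eqref{eq:amgm} with $b=\phi$.
\end{proof}

\begin{theorem}[Kostecki \cite{Kostecki}]\label{thm:L}
Let $\psi$ be any state on any $W^*$-algebra $\N$, let $P_1,\ldots,P_n$ be as in Definition \ref{def:L}, and let $\rho=\sum_iP_i\psi P_i$. Then $\rho$ is the unique minimiser of $\phi\mapsto D(\psi\|\phi)$ on $\QL$.
\end{theorem}

\begin{proof}
Let $\phi\in\QL$. By Lemma \ref{lem:hansen} we may take $x=E(\psi^{1-s})$ in Lemma \ref{lem:key}. By \eqref{eq:block}, applied to $\phi$ and to $\rho$, the result is \eqref{eq:main}. Equivalently,
\[
T_s(\psi\|\phi)\ge\Big(1-\frac st\Big)T_s(\psi\|\rho)+T_t(\rho\|\phi).
\]
Letting $s\to0$ and then $t\to0$, we obtain from Lemma \ref{lem:scalar}
\begin{equation}\label{eq:lower}
D(\psi\|\phi)\ge D(\psi\|\rho)+D(\rho\|\phi).
\end{equation}
The last term is strictly positive unless $\phi=\rho$, so it remains to show that $D(\psi\|\rho)$ is finite. We have the pinching inequality (cf.\ \cite{Hayashi})
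\[
n\rho-\psi=\sum_{i<j}(P_i-P_j)\psi(P_i-P_j)\ge0.
\]
By (B), $\rho^s\ge n^{-s}\psi^s$. Thus $T_s(\psi\|\rho)\le(1-n^{-s})/s$, and $D(\psi\|\rho)\le\log n$.
\end{proof}

This completes the proof of the main theorem. In \cite{Kostecki} it is deduced from equality in \eqref{eq:lower}, called there the triangle equality. We did not need that equality, but a second use of Lemma \ref{lem:key} provides it.

\begin{proposition}\label{prop:pyth}
In the setting of Theorem \ref{thm:L}, every $\phi\in\QL$ satisfies, in $[0,\infty]$,
\begin{equation}\label{eq:pyth}
D(\psi\|\phi)=D(\psi\|\rho)+D(\rho\|\phi).
\end{equation}
\end{proposition}

\begin{proof}
This time take $x=\rho^{1-s}-E(\psi^{1-s})$. Lemma \ref{lem:hansen} gives $0\le x\le\rho^{1-s}$, and \eqref{eq:block} gives
\[
\tr(x\phi^s)=s\,T_s(\psi\|\phi)-s\,T_s(\rho\|\phi),\qquad\tr(x\rho^s)=s\,T_s(\psi\|\rho).
\]
Apply Lemma \ref{lem:key} with $t=\frac12$ and with $\eps^2\phi$ in place of $\phi$, where $\eps>0$. Since $\tr(\rho^{1/2}\phi^{1/2})\le1$, we get $\eps^{2s}\tr(x\phi^s)\le\tr(x\rho^s)+2s\eps$, that is,
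\[
T_s(\psi\|\phi)\le T_s(\rho\|\phi)+\eps^{-2s}\big(T_s(\psi\|\rho)+2\eps\big).
\]
Letting $s\to0$ and then $\eps\to0$ gives the inequality opposite to \eqref{eq:lower}.
\end{proof}

\begin{theorem}[quantum Jeffrey's rule]\label{thm:J}
In the setting of Theorem \ref{thm:L}, assume that $p_i:=\psi(P_i)>0$ for all $i$. Let $\lambda_1,\ldots,\lambda_n>0$ have sum $1$, and put
\[
\QJ:=\{\phi\in\QL\mid\phi(P_i)=\lambda_i\ \text{ for all }i\}.
\]
Then $\sum_i\lambda_iP_i\psi P_i/p_i$ is the unique minimiser of $\phi\mapsto D(\psi\|\phi)$ on $\QJ$.
\end{theorem}

\begin{proof}
For $\phi\in\QJ$ define the states $\rho_i=P_i\psi P_i/p_i$ and $\phi_i=P_i\phi P_i/\lambda_i$. Taking powers block by block, we find
\[
T_s(\rho\|\phi)=\sum_ip_i\,\frac{1-(\lambda_i/p_i)^s}{s}+\sum_ip_i(\lambda_i/p_i)^s\,T_s(\rho_i\|\phi_i).
\]
Let $s\to0$ and use \eqref{eq:pyth}. The result is the $W^*$-algebraic form of Herbut's decomposition \cite{Herbut03},
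\[
D(\psi\|\phi)=D(\psi\|\rho)+\sum_ip_i\log\frac{p_i}{\lambda_i}+\sum_ip_iD(\rho_i\|\phi_i).
\]
The first two terms are finite and do not depend on $\phi\in\QJ$. The third is nonnegative, and vanishes exactly at $\phi=\sum_i\lambda_i\rho_i\in\QJ$.
\end{proof}

\begin{remark}\label{rem:J}
The corresponding statement for $\BH$ in \cite{Kostecki} lists only the constraints $\phi(P_i)=\lambda_i$. Its proof, however, considers only block diagonal $\phi$, and \cite{HKK} imposes this condition explicitly. The condition cannot be dropped: if $\psi\notin\QL$ and $\lambda_i=p_i$, the minimiser would be $\psi$ itself, whereas the rule gives $\rho$. Positivity of the $\lambda_i$ is also needed, because $\lambda_i=0<p_i$ makes $D(\psi\|\cdot)$ identically infinite on $\QJ$. As in \cite{HKK,Kostecki}, the strong L\"uders rule $\psi\mapsto P_1\psi P_1/p_1$ appears as the limit of the minimisers when $\lambda_1\to1$, and the convergence holds in norm.
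\end{remark}

\section{Discussion}\label{sec:disc}

The proof in \cite{Kostecki} begins with a single projection. It shows that a relative modular operator and a Connes cocycle are block diagonal, checks that the vector representing $\psi$ lies in the domain of $\log\Delta_{\rho,\psi}$, and differentiates a product of cocycles. It then reaches $n$ projections by an induction on compositions of entropic projections.

The cocycle proof of Petz's chain rule in \cite{Rashkov} avoids the domain question and the induction, and applies to any faithful normal conditional expectation. It is short because it draws on four theorems: Connes' chain rule, the invariance of cocycles under conditional expectations, Petz's derivative formula for $D$ together with its behaviour when $D=\infty$, and the monotonicity of $D$ under restriction. It also distinguishes cases according to which distances are finite. Since it assumes faithful states, it needs a further argument to give Theorem \ref{thm:L}, even for a pure state of a qubit.

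The present proof uses none of those four theorems. It handles all $n$ blocks and all supports at once, and the only properties of $D$ that it needs are derived from the definition in Lemma \ref{lem:scalar}. Its prerequisites are (A)--(C), which concern neither entropy nor block diagonal states. For a general $W^*$-algebra the construction of the spaces $L_p$ does rest on Tomita--Takesaki theory, as does the construction of Connes' cocycles. Once these spaces are available, the proof for a type III algebra is word for word the proof for matrices. For $\BH$, in any dimension, it manipulates only bounded operators and finite traces.

\end{document}
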